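\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\rsat}{r_{\mathrm{sat}}}

\begin{document}

\title[The limits of characteristic solutions]{The limits of characteristic
solutions for permutation invariant boolean CSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A permutation invariant boolean constraint of arity $k$ is given by the
allowed numbers of ones. Boufkhad and Dubois bound the threshold of the
corresponding random CSP from below by a second moment over characteristic
solutions, whose density of ones locally maximizes the probability of
satisfying a constraint. They conjecture that the best density is the one
with the largest first moment. We determine how far this method can go for
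large $k$. At every characteristic density, the second moment bound is within
a factor $(\frac{\log 2}{2}+o(1))\log k/\log\log k$ of the first moment bound
for that density. We construct relations on which the conjectured choice
loses this whole factor. So the conjecture is false, and the factor is
optimal, constant included. We also show that the best characteristic density
can miss the satisfiability threshold by a factor of order $k/\log k$, and
never by a larger order. Finally, for large $k$ there are at most
$\lfloor (k+1)/3\rfloor$ characteristic densities, with equality exactly for
the relations defined by congruences modulo $3$.
\end{abstract}
\maketitle

\section*{Introduction}

A random Constraint Satisfaction Problem (CSP) ceases to be satisfiable when
the ratio $r$ of constraints to variables becomes too large. Since the work of
Achlioptas and Moore \cite{AM} and of Achlioptas and Peres \cite{AP}, the main
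way to bound this threshold from below has been to compute the second moment
of a well chosen set of solutions. The quality of the bound depends on that
choice.

Boufkhad and Dubois \cite{BD} proposed a choice for all the constraints that
have no negations and depend only on the number of ones. They fix the density
of ones at a local maximum of the probability $g$ of satisfying one
constraint, and call the solutions of that density \emph{characteristic}. They
prove that this always gives a positive bound, and they reach $\log k/k$ for
positive $1$-in-$k$-SAT. As $g$ can have several local maxima, they end by
asking which one should be used. On experimental grounds, they conjecture that
it is the one with the largest expected number of solutions.

The same constraints are known in statistical physics as occupation problems
\cite{ZM}. Bounds for positive $1$-in-$3$-SAT are given in \cite{KM}, and exact
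thresholds for some regular ensembles in \cite{Moore,PP}. General results on
moments, such as \cite{MRT,WE,CKM}, concern models where random signs or a
balance assumption fix the density in advance. To our knowledge, the
conjecture of \cite{BD} has remained open, and the worst case behavior of the
method has not been determined.

We measure what is lost at each stage of the method. At a given
characteristic density, the second moment falls short of the first by a factor
of at most about $\frac{\log2}{2}\log k/\log\log k$. This factor can be
attained at the conjectured density while another density loses asymptotically
nothing, which refutes the conjecture. The restriction to characteristic
densities is more costly: its worst case price is of order $k/\log k$. We also
find, for large $k$, the exact maximum number of densities among which one may
have to choose.

The last result is a statement on the positive zeros of polynomials
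$\sum_i c_i\binom Ni x^i$ with $c_i\in\{-1,0,1\}$. Without the binomial
weights there are only $O(\sqrt N)$ such zeros \cite{BEK}. With them the number
can be linear. Our proof uses Szeg\H{o}'s argument \cite{Sz} that a sequence
with finitely many values and a gap in its spectrum is periodic. See
\cite{BSW} for a modern account, and \cite{BNS} for the link between the
spectrum of the coefficients and the zeros of a Taylor series.

\section{Basic definitions and main results}

Let $k\ge3$ and let $I_k$ be a nonempty subset of $\{1,\dots,k-1\}$. A random
instance of $CSP(I_k)$ at ratio $r$ has $n$ boolean variables and
$\lfloor rn\rfloor$ constraints, which are independent and uniform among the
$n^k$ tuples of variables. A solution is a valuation under which the number of
ones of each tuple lies in $I_k$. Let $\rsat(I_k)$ be the supremum of the
ratios at which the probability of having a solution stays bounded away from
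$0$ as $n\to\infty$.

The limit in $n$ is always taken first. Unless stated otherwise, asymptotic
notation refers to $k\to\infty$. The letters $c,C$ denote positive absolute
constants, and $\asymp$ denotes equality up to such constants. Logarithms are
natural. Put
\[
b_i(\delta)=\binom ki\delta^i(1-\delta)^{k-i},\qquad
g(\delta)=g_{I_k}(\delta)=\sum_{i\in I_k}b_i(\delta),
\]
and $H(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)$.

\begin{definition}[\cite{BD}]
The \emph{characteristic densities} are the points of $]0,1[$ where $g$ has a
local maximum. Their set is denoted by $\Delta_{I_k}$.
\end{definition}

Let $X_\delta$ count the solutions with $\lfloor\delta n\rfloor$ ones. As
$n\to\infty$, $\E[X_\delta]^{1/n}$ tends to
$\gamma_r(\delta)=e^{H(\delta)}g(\delta)^r$.

\begin{definition}
The \emph{first moment bound} and the \emph{second moment bound} at $\delta$
are
\[
\hat r_\delta=\frac{H(\delta)}{\log(1/g(\delta))},\qquad
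s_\delta=\sup\Big\{r:\ \liminf_{n\to\infty}
\frac{\E[X_\delta]^2}{\E[X_\delta^2]}>0\Big\}.
\]
\end{definition}

Thus $s_\delta\le\rsat(I_k)$, and $s_\delta$ is the best bound that any
estimate of the second moment of $X_\delta$ can give. Theorem 1 of \cite{BD}
shows that it is positive at a characteristic density. Our first result says
how large it is. Let
\[
\Lambda_k=\frac{\log 2}{2}\cdot\frac{\log k}{\log\log k}.
\]

\begin{thm}\label{thm:general}
For every $I_k$ and every $\delta\in\Delta_{I_k}$,
\begin{equation}\label{eq:explicit}
s_\delta\ \ge\ \frac{H(\delta)}{2\log 2}\cdot\frac{g(\delta)}{1-g(\delta)}.
\end{equation}
Moreover $1\le\hat r_\delta/s_\delta\le(1+o(1))\Lambda_k$, uniformly in $I_k$
and $\delta\in\Delta_{I_k}$.
\end{thm}

The conjecture in the Discussion of \cite{BD} is that $s_\delta$ is largest at
the element of $\Delta_{I_k}$ that maximizes $\gamma_r$. The value of $r$ is
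left implicit there. The following example covers all values at once.

\begin{thm}\label{thm:example}
For every large $k$ there is a set $I_k$ with exactly three characteristic
densities $\delta_0<\delta_1<\delta_2$, such that $g(\delta_1)>g(\delta_2)$,
$H(\delta_1)>H(\delta_2)$ and
\[
s_{\delta_0}=O\Big(\frac{\log k}{k}\Big),\qquad
s_{\delta_1}\sim\frac{4\log\log k}{\log^2k},\qquad
s_{\delta_2}\sim\hat r_{\delta_1}\sim\frac{2\log 2}{\log k}.
\]
\end{thm}

A natural value of $r$ is $\max_{\delta\in\Delta_{I_k}}\hat r_\delta$, beyond
which no characteristic solution is expected. For this value the conjectured
rule selects a maximizer of $\hat r_\delta$, and we obtain its exact worst
case.

\begin{corollary}\label{cor}
For the sets of Theorem \ref{thm:example}, every $r\ge0$ and every maximizer
$\delta^*$ of $\gamma_r$ on $\Delta_{I_k}$,
\[
\max_{\delta\in\Delta_{I_k}}s_\delta\ \ge\ (1-o(1))\Lambda_k\,s_{\delta^*}.
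\]
Conversely, for every $I_k$, if $\delta^*$ maximizes $\hat r_\delta$ on
$\Delta_{I_k}$, then the left side is at most
$(1+o(1))\Lambda_k\,s_{\delta^*}$.
\end{corollary}

Even the best characteristic density can be far from the threshold.

\begin{thm}\label{thm:threshold}
For every large $k$ and every $I_k$,
\[
\rsat(I_k)\le C\frac{k}{\log k}\max_{\delta\in\Delta_{I_k}}s_\delta .
\]
This order is attained. If $I_k$ consists of $1$ and the even integers of
$[2,k-2]$, then $g$ has a single stationary point $\delta_0$ in $]0,1[$, and
$s_{\delta_0}\le\hat r_{\delta_0}=O(\log k/k)$, whereas
$\rsat(I_k)\ge\frac12-o(1)$.
\end{thm}

Call $I_k$ \emph{$3$-periodic} if its indicator function has period $3$ on
$\{0,\dots,k\}$.

\begin{thm}\label{thm:count}
If $I_k$ is $3$-periodic, then $|\Delta_{I_k}|=\lfloor(k+1)/3\rfloor$. There is
an absolute constant $\eta_0>0$ such that, for large $k$, every other $I_k$
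has $|\Delta_{I_k}|\le(\frac13-\eta_0)k$.
\end{thm}

\section{The second moment at a characteristic density}

\subsection{The ratio of the two moments}

Fix $I_k$ and $\delta\in\Delta_{I_k}$. Write $g=g(\delta)$, $b_i=b_i(\delta)$
and
\[
L=\log(1/g),\qquad \sigma^2=k\delta(1-\delta),\qquad z_i=(i-k\delta)/\sigma .
\]
Consider $k$ independent pairs of bits, where each bit has mean $\delta$ and
the two bits of a pair have correlation $\rho$. We call $\rho$
\emph{admissible} when such pairs exist. All values in $[0,1]$ are admissible.
The parameter $\mu$ of \cite{BD} is $(1-\delta)(1-\rho)$. Let $Y$ be the sum of
the first bits and $Y'$ the sum of the second bits. Let $J(\rho)$ be the mutual
information of one pair, and define $F$ by
\[
1+F(\rho)=\P(Y\in I_k,\ Y'\in I_k)/g^2 .
\]
We use two estimates of a standard kind, valid for any $0<\delta<1$. They are
proved in Appendices \ref{app:J} and \ref{app:local}.

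\begin{fact}\label{fact:J}
For every admissible $\rho$, $J(\rho)\ge H(\delta)\rho^2/(2\log2)$.
\end{fact}

\begin{fact}\label{fact:local}
If $\sigma$ exceeds an absolute constant, $0\le\rho\le\frac12$ and
$|z_i|,|z_j|\le\sigma^{1/4}$, then $b_i\asymp\sigma^{-1}e^{-z_i^2/2}$ and
\[
\P(Y=i,\ Y'=j)\asymp b_ib_j
\exp\Big(\frac{2\rho z_iz_j-\rho^2(z_i^2+z_j^2)}{2(1-\rho^2)}\Big).
\]
For fixed $0\le\rho<1$ and $|z_i|\le1$, we have
$\P(Y'=i\mid Y=i)=O(1/\sigma)$ as $\sigma\to\infty$.
\end{fact}

The analysis in \cite{BD} rests on the first order condition $g'(\delta)=0$.
We need the second order condition as well.

\begin{lemma}\label{lem:moments}
We have $\E[Y\mid Y\in I_k]=k\delta$ and $\sum_{i\in I_k}b_iz_i^2\le g$.
Consequently $1\le k\delta\le k-1$ and $g\ge c/\sigma$. In particular
$L\le\frac12\log k+C$.
\end{lemma}

\begin{proof}
In the variable $t=\log\frac{\delta}{1-\delta}$,
\[
\log g=\log\sum_{i\in I_k}\binom ki e^{it}-k\log(1+e^t).
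\]
The first two derivatives are $\E[Y\mid Y\in I_k]-k\delta$ and
$\mathrm{Var}(Y\mid Y\in I_k)-\sigma^2$. At a local maximum the first is zero
and the second is nonpositive. This gives the two assertions and the range of
$k\delta$.

It follows that some $i\in I_k$ has $|z_i|\le1$. If $\sigma$ is large, then
$g\ge b_i\ge c/\sigma$ by Fact \ref{fact:local}. Otherwise assume by symmetry
that $\delta\le\frac12$. Then $k\delta$ and $i$ are bounded,
$\sigma^2\ge\frac12$, and
$b_i\ge(k\delta/i)^i(1-\delta)^k\ge i^{-i}4^{-k\delta}\ge c$.
\end{proof}

As in \cite{MRT,WE}, we expand the pair probability in a Fourier basis. View a
real function $u$ of $Y$ as a function of $k$ bits, with coefficients
$\hat u(S)$ in the orthonormal product basis for the bias $\delta$. Then
\begin{equation}\label{eq:fourier}
\E[u(Y)u(Y')]=\sum_{S\subseteq\{1,\dots,k\}}\hat u(S)^2\rho^{|S|}.
\end{equation}
Take for $u$ the indicator of $I_k$. Its coefficients with $|S|=1$ are all
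equal, and their sum is proportional to $\E[u(Y)(Y-k\delta)]=0$. So $F$ is a
polynomial with nonnegative coefficients, divisible by $\rho^2$. Hence
\begin{equation}\label{eq:mono}
F(\rho)\le F(|\rho|)\le\frac{\rho^2}{\rho_1^2}F(\rho_1)
\quad\text{if }0<|\rho|\le\rho_1\le1,\qquad F(1)=\frac1g-1 .
\end{equation}

The next lemma restates the Laplace estimate of \cite{BD}.

\begin{lemma}\label{lem:formula}
We have $s_\delta=\inf J(\rho)/\log(1+F(\rho))$, where the infimum is over the
admissible $\rho$ with $F(\rho)>0$.
\end{lemma}

\begin{proof}
Here $k$ is fixed and $n\to\infty$. Let $p_n$ be the law of the empirical
correlation of two independent uniform valuations with
$\lfloor\delta n\rfloor$ ones. Its atoms are $\Theta(1/n)$ apart, and
\[
\E[X_\delta^2]/\E[X_\delta]^2
=\sum_\rho p_n(\rho)(1+F(\rho))^{\lfloor rn\rfloor}.
\]
Stirling's formula gives $p_n(\rho)=e^{-nJ(\rho)+O(\log n)}$ for all atoms, and
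$p_n(\rho)=O(n^{-1/2})e^{-nJ(\rho)}$ near $0$. In these formulas $F$ and $J$
are taken at the density $\lfloor\delta n\rfloor/n$. Replacing it by $\delta$
changes the terms near $\rho=0$ by bounded factors, by smoothness. It changes
the $n$-th roots of the other terms by $o(1)$, by uniform continuity in the law
of a pair.

If $r$ exceeds the infimum, some term is exponentially large. If $r$ is below
it, then $r\log(1+F)-J\le-\eta J$ everywhere, for some $\eta>0$. By Fact
\ref{fact:J}, the terms near $0$ are then dominated by a bounded Gaussian sum,
and the others are exponentially small.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

We first explain where $\Lambda_k$ comes from. Suppose that a fraction
$\varepsilon$ of the mass of $I_k$ lies $z$ standard deviations from the mean.
For small $\rho$, it contributes about $\varepsilon^2e^{\rho z^2}$ to
$1+F(\rho)$. Lemma \ref{lem:moments} forces $\varepsilon\le1/z^2$, and the
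binomial tail makes values of $z^2$ well above $2L$ negligible. So the worst
contribution should be about $e^{2\rho L}/L^2$. The following lemma confirms
this.

\begin{lemma}\label{lem:key}
There are absolute constants $L_0$ and $C_0\ge1$ such that, if $L\ge L_0$ and
$0\le\rho\le1/\log L$, then
\[
1+F(\rho)\le C_0\big(1+e^{2\rho L}/L^2\big).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:moments}, $\sigma\ge ce^L$. So we may assume that $\sigma$ is
large, that $L\le\sigma^{1/4}$ and that $\rho\le\frac12$. By
\eqref{eq:fourier}, $\|u\|=\E[u(Y)u(Y')]^{1/2}$ is a seminorm, and
$\|u\|^2\le\E[u(Y)^2]$.

Bernstein's inequality gives $\P(|z_Y|>L)\le2e^{-L^2/3}\le g^2$. So the
indicator of $\{i\in I_k:|z_i|>L\}$ has seminorm at most $g$. When $|z_i|\le L$,
the indicator of $\{i\}$ has seminorm at most $Cb_ie^{\rho z_i^2/2}$, by Fact
\ref{fact:local}. The triangle inequality yields
\begin{equation}\label{eq:triangle}
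\sqrt{1+F(\rho)}\le1+C\sum_{i\in I_k,\ |z_i|\le L}
\frac{b_i}{g}\,e^{\rho z_i^2/2}.
\end{equation}
Put $w=2L+4\log L$, so that $e^{\rho w/2}\le e^2e^{\rho L}$. If $z^2\le w$,
convexity gives $e^{\rho z^2/2}\le1+z^2e^{\rho w/2}/w$. By Lemma
\ref{lem:moments}, the terms with $z_i^2\le w$ therefore sum to at most
\[
1+e^{\rho w/2}/w\le1+Ce^{\rho L}/L .
\]
The $z_i$ are spaced $1/\sigma$ apart. By Fact \ref{fact:local}, the remaining
terms sum to at most
\[
Ce^L\sum_{z_i^2>w}\sigma^{-1}e^{-(1-\rho)z_i^2/2}
\le Ce^{L-(1-\rho)w/2}\le Ce^{\rho L}/L^2 .
\]
Insert both bounds in \eqref{eq:triangle} and square.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Taking $\rho=1$ in Lemma \ref{lem:formula} gives $s_\delta\le\hat r_\delta$. Let
\[
M=\sup_{0<\rho\le1}\rho^{-2}\log(1+F(\rho)).
\]
By Lemma \ref{lem:formula}, Fact \ref{fact:J} and \eqref{eq:mono},
\[
s_\delta\ge\frac{H(\delta)}{2M\log2},\qquad\text{that is,}\qquad
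\frac{\hat r_\delta}{s_\delta}\le\frac{2M\log2}{L}.
\]
By \eqref{eq:mono}, $M\le1/g-1=e^L-1$. This proves \eqref{eq:explicit}, and it
shows that $\hat r_\delta/s_\delta$ is bounded when $L$ is bounded.

Let now $L$ be large and put $\rho_1=\log L/L$. We bound
$\rho^{-2}\log(1+F(\rho))$ on three intervals.

For $\rho\le\rho_1$, Lemma \ref{lem:key} gives $F(\rho_1)\le2C_0$. By
\eqref{eq:mono}, the bound is $2C_0L^2/\log^2L$.

For $\rho_1\le\rho\le1/\log L$, Lemma \ref{lem:key} gives
$\log(1+F(\rho))\le2\rho L-T$, where $T=2\log L-\log(2C_0)>0$. Since
$2\rho L-T\le\rho^2L^2/T$, the bound is $L^2/T$.

For $\rho\ge1/\log L$, we have $\log(1+F(\rho))\le L$. The bound is
$L\log^2L$.

For large $L$ the second bound is the largest. Therefore
\[
\frac{\hat r_\delta}{s_\delta}\le\frac{L\log2}{\log L-\frac12\log(2C_0)} .
\]
The right side is increasing for large $L$, and $L\le\frac12\log k+C$. So it is
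at most $(1+o(1))\Lambda_k$.
\end{proof}

\section{Relations with a parity part: proofs of Theorems \ref{thm:example}
and \ref{thm:threshold}}

To attain Lemma \ref{lem:key}, we place a dense block of allowed values at the
right distance from an isolated allowed value. A block normally creates its own
characteristic density nearby, and the conjectured rule would select that one.
We need a block whose only local maximum lies near $0$. For even $\ell$ we use
\[
B_\ell=\{1\}\cup\{2,4,6,\dots,\ell\}.
\]

\subsection{Stationary points}

Let $f$ be the indicator of $I_k$, let $N=k-1$ and let $c_i=f(i+1)-f(i)$. Then
\begin{equation}\label{eq:P}
g'(\delta)=k(1-\delta)^NP\Big(\frac{\delta}{1-\delta}\Big),\qquad
P(x)=\sum_{i=0}^Nc_i\binom Nix^i .
\end{equation}

\begin{lemma}\label{lem:rolle}
Suppose that $\{1,2\}\subseteq I_k\subseteq\{1,\dots,k-2\}$, and that the
sequence $f(i+2)-f(i)$, $0\le i\le k-2$, has $v$ sign changes. Then $g'$ has at
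most $v$ distinct zeros in $]0,1[$ other than $\frac12$.
\end{lemma}

\begin{proof}
Let $h(x)=P(x)/(1-x)^N$. Differentiation gives
\[
(1-x)^{N+1}h'(x)=N\sum_{i=0}^{N-1}\big(f(i+2)-f(i)\big)\binom{N-1}{i}x^i .
\]
By Descartes' rule of signs, $h'$ has at most $v$ positive zeros. Since
$h(0)>0$ and $h'(0)>0$, a zero of $h'$ precedes the first zero of $h$ in
$]0,1[$. Since $c_N=0$, $h$ tends to $0$ at infinity, so a zero of $h'$ follows
the last zero of $h$ in $]1,\infty[$. By Rolle's theorem, $h$ has no more
distinct zeros than $h'$ in either interval.
\end{proof}

\begin{lemma}\label{lem:small}
Suppose that $I_k\cap[0,\ell]=B_\ell$, where $\ell\to\infty$ with $k$. For
large $k$ there is a characteristic density $\delta_0<3/k$, and
$\hat r_{\delta_0}=O(\log k/k)$.
\end{lemma}

\begin{proof}
Here $c_0=1$, $c_1=0$ and $c_i=-(-1)^i$ for $2\le i<\ell$. So $P(0)=1$, while by
dominated convergence
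\[
P(3/N)\to1-\sum_{i\ge2}\frac{(-3)^i}{i!}=-1-e^{-3}.
\]
This gives $\delta_0$. Finally $H(\delta_0)=O(\log k/k)$, and
$1-g(\delta_0)\ge(1-3/k)^k\ge c$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:example} and its Corollary}

Set
\[
\lambda=\log k,\qquad\varepsilon=\frac1{\lambda\log\lambda},\qquad
t_1=\lfloor k/2\rfloor,\qquad t_2=t_1+\lceil k^{3/4}\rceil,
\]
and $b^*=b_{t_1}(t_1/k)\asymp k^{-1/2}$. Let $\ell$ be the largest even integer
with $g_{B_\ell}(t_1/k)\le\varepsilon b^*$. The example is
\[
I_k=B_\ell\cup\{t_1,t_2\}.
\]

\emph{Position and mass of the block.} Let $\kappa>0$ be fixed and let
$\ell'=t_1-\frac\kappa2\sqrt{k\lambda}+O(1)$ be even. Hoeffding's inequality and
Fact \ref{fact:local} give $g_{B_{\ell'}}(t_1/k)=k^{-\kappa^2/2+o(1)}$. Since
$\varepsilon b^*=k^{-1/2+o(1)}$, we get
\begin{equation}\label{eq:ell}
t_1-\ell\sim\tfrac12\sqrt{k\lambda}.
\end{equation}
In particular $b_{\ell+2}\le2b_\ell$ at $t_1/k$. The maximality of $\ell$ then
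gives $g_{B_\ell}(t_1/k)\ge\varepsilon b^*/3$.

Let $W$ be the interval $|\delta-t_1/k|\le(k\lambda)^{-1/2}$, and let
$B'=\{i\in B_\ell:i\ge t_1-2\sqrt{k\lambda}\}$. On $W$, the elements of
$B_\ell\setminus B'$ and the element $t_2$ contribute $O(k^{-2})$ to $g$, by
Hoeffding's inequality. For $i\in B'$, the derivative of $\log b_i$ on $W$ is
$O(\sqrt{k\lambda})$, so $b_i$ varies by a bounded factor on $W$. Hence
\begin{equation}\label{eq:mass}
g_{B'}(\delta)\asymp\varepsilon b^*,\qquad
g(\delta)=b_{t_1}(\delta)+O(\varepsilon b^*)\qquad(\delta\in W).
\end{equation}

\emph{The three densities.} Lemma \ref{lem:small} provides $\delta_0$, with
$s_{\delta_0}\le\hat r_{\delta_0}=O(\log k/k)$.

At both ends of $W$ we have $b_{t_1}=b^*\exp(-(2+o(1))/\lambda)$. Since
$\varepsilon=o(1/\lambda)$, \eqref{eq:mass} shows that $g<b^*$ there. At the
center, $g\ge(1+\varepsilon/3)b^*$. So the maximum of $g$ on $W$ is attained at
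an interior point $\delta_1$, and
\[
(1+\varepsilon/3)b^*\le g(\delta_1)\le(1+O(\varepsilon))b^* .
\]

On the interval $|\delta-t_2/k|\le k^{-2}$, the elements other than $t_2$
contribute at most $e^{-\sqrt k}$ to $g$. From the center to either end,
$b_{t_2}$ decreases by an amount of order $k^{-7/2}$. So this interval contains
a characteristic density $\delta_2$. By Stirling's formula,
$g(\delta_2)=(1+O(k^{-1/2}))b^*$.

Thus $g(\delta_1)>g(\delta_2)$. Also $H(\delta_1)>H(\delta_2)$, because
$\delta_1$ is closer to $\frac12$. Both densities tend to $\frac12$, so
$\hat r_{\delta_1}\sim\hat r_{\delta_2}\sim2\log2/\lambda$.

The nonzero values of $f(i+2)-f(i)$ occur at $i=0,1,\ell,t_1-2,t_1,t_2-2,t_2$,
with signs $+,-,-,+,-,+,-$. By Lemma \ref{lem:rolle}, $g$ has at most six
stationary points in $]0,1[$. Four local maxima would require seven. So
$\Delta_{I_k}=\{\delta_0,\delta_1,\delta_2\}$.

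\emph{The second moment at $\delta_1$.} Take $\rho=4\log\lambda/\lambda$. By
\eqref{eq:ell}, every $i\in B'$ satisfies
$-5\sqrt\lambda\le z_i\le-(1-o(1))\sqrt\lambda$. For $i,j\in B'$, the exponent
in Fact \ref{fact:local} is therefore at least $(4-o(1))\log\lambda$. Summing
over these pairs and using \eqref{eq:mass}, we obtain
\[
1+F(\rho)\ge c\,\varepsilon^2\lambda^{4-o(1)}=\lambda^{2-o(1)}.
\]
Since $\delta_1\to\frac12$ and $\rho\to0$, Taylor's formula gives
$J(\rho)\sim\rho^2/2$. By Lemma \ref{lem:formula},
\[
s_{\delta_1}\le(1+o(1))\frac{8\log^2\lambda/\lambda^2}{2\log\lambda}
=(4+o(1))\frac{\log\lambda}{\lambda^2}.
\]
Theorem \ref{thm:general} gives the matching lower bound.

\emph{The second moment at $\delta_2$.} Fix $0<\eta<\frac12$. At $\rho=1-\eta$,
the last part of Fact \ref{fact:local} gives
\[
\P(Y\in I_k,\ Y'\in I_k)\le\P(Y=Y'=t_2)+2e^{-\sqrt k}=O(1/k).
\]
So $F(1-\eta)$ is bounded as $k\to\infty$. By \eqref{eq:mono} and Fact
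\ref{fact:J}, the quotient in Lemma \ref{lem:formula} is at least a positive
constant, depending on $\eta$, when $|\rho|\le1-\eta$.

When $|\rho|>1-\eta$, the first bit of a pair predicts the second with error
probability at most $\eta/2+o(1)$. So $J(\rho)\ge\log2-H(\eta)$ for large $k$,
while $\log(1+F(\rho))\le L\sim\lambda/2$. Since $\eta$ is arbitrary and
$s_{\delta_2}\le\hat r_{\delta_2}$, we get $s_{\delta_2}\sim2\log2/\lambda$.
This proves Theorem \ref{thm:example}. \qed

\begin{proof}[Proof of Corollary \ref{cor}]
In the example, $\gamma_r(\delta_1)>\gamma_r(\delta_2)$ for every $r\ge0$. So
$\delta^*$ is $\delta_0$ or $\delta_1$, and
$s_{\delta_2}/s_{\delta^*}\ge(1-o(1))\Lambda_k$. For the converse, every
$\delta\in\Delta_{I_k}$ has $s_\delta\le\hat r_\delta\le\hat r_{\delta^*}$, and
Theorem \ref{thm:general} applies to $\delta^*$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}}

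Let $\delta$ be a global maximizer of $g$. By symmetry and Lemma
\ref{lem:moments}, we may assume that $1/k\le\delta\le\frac12$. The expected
number of solutions is at most $2^ng(\delta)^{\lfloor rn\rfloor}$, so
\[
\rsat(I_k)\le\frac{\log2}{\log(1/g(\delta))}\le\frac{\log2}{1-g(\delta)}.
\]
By \eqref{eq:explicit}, $\rsat(I_k)/s_\delta\le C/(H(\delta)g(\delta))$. By Lemma
\ref{lem:moments}, $H(\delta)g(\delta)\ge c\sqrt{\delta/k}\,\log(1/\delta)$. This
last function is unimodal in $\delta$, and for large $k$ its minimum on
$[1/k,\frac12]$ is $c\log k/k$. The first assertion follows.

Now let $I_k=B_\ell$, where $\ell$ is the largest even integer not exceeding
$k-2$. The sequence $f(i+2)-f(i)$ has one sign change. Moreover
\[
P(1)=2-N-\sum_{i=0}^\ell(-1)^i\binom Ni=2-N-\binom{N-1}{\ell}<0,
\]
so $\frac12$ is not stationary. By Lemmas \ref{lem:rolle} and \ref{lem:small},
the only stationary point is $\delta_0$, and
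$\hat r_{\delta_0}=O(\log k/k)$.

Let $I'\subset I_k$ be the set of even integers within $k^{2/3}$ of $k/2$, and
let $\delta'$ maximize $g_{I'}$. Then
$g_{I'}(\delta')\ge g_{I'}(\frac12)=\frac12-o(1)$, and $\delta'\to\frac12$ by
Lemma \ref{lem:moments}. Applying \eqref{eq:explicit} to $I'$ gives
$\rsat(I_k)\ge\rsat(I')\ge\frac12-o(1)$. \qed

\section{The number of characteristic densities: proof of Theorem
\ref{thm:count}}

We keep the notation \eqref{eq:P}, and write $\mathrm i$ for the imaginary
unit.

\subsection{The $3$-periodic case}

Let $\omega=e^{2\pi\mathrm i/3}$ and write $\arg(1+\omega x)=2\pi y/3$. As $x$
runs from $0$ to $\infty$, $y$ increases from $0$ to $1$. If $f$ is the
indicator of the class of $j$ modulo $3$, then
$c_i=-\frac2{\sqrt3}\sin(\frac{2\pi}3(i-j+\frac12))$. Hence
\[
P(x)=-\tfrac2{\sqrt3}\,|1+\omega x|^N
\sin\big(\tfrac{2\pi}3(Ny-j+\tfrac12)\big).
\]
The sign of $P$ passes from $+$ to $-$ exactly when
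$Ny+\frac12\in j+3\mathbb Z$. So there is one characteristic density for each
element of $I_k$. A class that avoids $0$ and $k$ has $\lfloor(k+1)/3\rfloor$
elements in $[1,k-1]$.

The only other $3$-periodic set is the complement of the class of $0$, when $3$
divides $k$. Its polynomial is the opposite of the one above with $j=0$. The
maxima are then at $Ny=1,4,\dots,k-2$, and there are $k/3$ of them.

\subsection{The general case}

The rest of the theorem comes from the following lemma. The idea is that $P$
can have a positive density of real zeros only where it is exponentially
smaller than its trivial bound. Such cancellation forces the $c_i$ to be
periodic on a long interval, and then the zeros can be counted.

\begin{lemma}\label{lem:zeros}
For infinitely many $N$, let $P_N(z)=\sum_{i=0}^Nc_i\binom Niz^i$ be a nonzero
polynomial, where the $c_i\in\{-1,0,1\}$ depend on $N$. Suppose that $P_N$ has
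at least $(\frac23-o(1))N$ distinct positive zeros. Then, along a subsequence,
\[
c_i=A\omega^i+\bar A\bar\omega^i+A'(-1)^i\qquad(0\le i\le N),
\]
where $\omega=e^{2\pi\mathrm i/3}$ and $A\ne0$.
\end{lemma}

\begin{proof}
We pass to subsequences freely. For $0\le t\le1$ put $x_t=t/(1-t)$, with
$x_1=\infty$, and
\[
U(z)=\log(1+|z|),\qquad h_t(z)=H(t)+t\log|z| .
\]
For $x>0$, the function $t\mapsto h_t(x)$ is strictly concave. Its maximum is
$U(x)$, and it is attained where $x_t=x$.

\emph{Step 1: a limit for the zeros.} The functions
$u_N=\frac1N\log|P_N|$ are subharmonic and at most $U$. By Cauchy's inequality,
their maximum on the unit circle is nonnegative. We apply the compactness
theorem for subharmonic functions \cite[Theorem 4.1.9]{Hor}. It gives a
subsequence converging in $L^1_{\mathrm{loc}}(\mathbb C)$ to a subharmonic
function $u\le U$, with
\begin{equation}\label{eq:hartogs}
\limsup_N\ \sup_K(u_N-U)\le\sup_K(u-U)\qquad\text{for every compact }K .
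\end{equation}
The counting measure of the zeros of $P_N$, divided by $N$, converges vaguely
to the Riesz measure $\nu=\frac1{2\pi}\nabla^2u$.

Few zeros escape to $0$ or $\infty$. Indeed, divide $P_N$ by its lowest nonzero
term. Since $\binom N{i+j}\le\binom Ni\binom Nj$, the quotient is bounded by
$(1+|z|)^N$, and it equals $1$ at $0$. By Jensen's formula, $P_N$ has at most
$e\eta N$ zeros with $0<|z|\le\eta$. Reversing the coefficients gives the same
bound for $|z|\ge1/\eta$. So $\nu([\eta,1/\eta])\ge\frac23-2e\eta$ for all small
$\eta>0$, and $\nu(]0,\infty[)\ge\frac23$.

Let $E=\{x>0:u(x)=U(x)\}$, which is closed in $]0,\infty[$ by upper
semicontinuity. For $x\in E$, Jensen's formula bounds the mass of the disc of
center $x$ and radius $\eta$ by the mean of $u-u(x)$ on the circle
$|z-x|=e\eta$. This is at most the mean of $U-U(x)$, which is $O(\eta^2)$,
locally uniformly in $x$. A compact part of $E$ is covered by $O(1/\eta)$ such
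discs. Hence $\nu(E)=0$.

The components of $]0,\infty[\,\setminus E$ are disjoint intervals of the form
$]x_{\alpha'},x_{\beta'}[$. Their masses add up to at least $\frac23$, and the
numbers $\beta'-\alpha'$ add up to at most $1$. So we can fix a component
$\mathcal C=\,]x_{\alpha'},x_{\beta'}[$ with
\begin{equation}\label{eq:heavy}
\nu(\mathcal C)\ge\tfrac23(\beta'-\alpha')>0 .
\end{equation}

\emph{Step 2: the function $u$ near $\mathcal C$.} Choose
$\tau\in\,]\alpha',\beta'[$. By upper semicontinuity and \eqref{eq:hartogs},
there is $\kappa>0$ such that $|P_N(z)|\le e^{-\kappa N}(1+|z|)^N$ on a fixed
disc around $x_\tau$, for large $N$. By Lemma \ref{lem:szego} in Appendix
\ref{app:szego}, $(c_i)$ is periodic, with bounded period, for $i/N$ in a fixed
neighborhood of $\tau$. There are finitely many possible patterns. So we may
assume that $c_i$ agrees there with a fixed periodic integer sequence
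\[
\tilde c_i=\sum_{\zeta\in\Omega}A_\zeta\zeta^i,\qquad A_\zeta\ne0 .
\]
Here $\Omega$ is a finite set of roots of unity, possibly empty. It is closed
under Galois conjugation, because the $\tilde c_i$ are rational.

Among the indices of $[0,N]$ with $c_i\ne\tilde c_i$, let $a$ be the largest one
below $\tau N$ and $b$ the smallest one above. We may assume that each of them
exists for all $N$ or for none, and that $a/N\to\alpha$ and $b/N\to\beta$. Put
$\alpha=0$ if $a$ does not exist, and $\beta=1$ if $b$ does not exist. Then
$\alpha<\tau<\beta$. From now on, the terms attached to a missing index are
omitted.

Let $d_i=c_i-\tilde c_i$ on $[0,N]$, and $d_i=0$ elsewhere. We may assume that
$d_{a-j}$ and $d_{b+j}$ converge for each fixed $j\ge0$. The quotient
$\binom N{a-j}/\binom Na$ is at most $x_{a/N}^j$ and tends to $x_\alpha^j$, and
the symmetric statement holds at $b$. By dominated convergence, on the annulus
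$x_\alpha<|z|<x_\beta$,
\begin{multline*}
P_N(z)=\sum_{\zeta\in\Omega}A_\zeta(1+\zeta z)^N\\
+\binom Naz^a\big(\phi_-(z)+o(1)\big)+\binom Nbz^b\big(\phi_+(z)+o(1)\big).
\end{multline*}
Here $\phi_-$ and $\phi_+$ are convergent power series, in $1/z$ and in $z$
respectively, with nonzero constant terms. For almost every $z$ they do not
vanish, and the terms above have distinct exponential rates. Therefore
\begin{equation}\label{eq:max}
u(z)=\max\big\{h_\alpha(z),\ h_\beta(z),\
\log|1+\zeta z|\ \ (\zeta\in\Omega)\big\}
\end{equation}
almost everywhere on the annulus. Both sides are subharmonic, so this holds
everywhere on it.

Since $x_\tau\notin E$, we have $1\notin\Omega$. So $u<U$ on
$]x_\alpha,x_\beta[$. If $\alpha>0$, upper semicontinuity gives
$u(x_\alpha)\ge h_\alpha(x_\alpha)=U(x_\alpha)$, and thus $x_\alpha\in E$.
Likewise $x_\beta\in E$ if $\beta<1$. Hence $\alpha=\alpha'$ and $\beta=\beta'$.

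\emph{Step 3: the mass of $\mathcal C$.} The maximum \eqref{eq:max} is finite on
$\mathcal C$. Otherwise we would have $P_N=\pm(1-z)^N$, which has one distinct
zero. So $\nu$ has no atom in $\mathcal C$. If $\Omega$ were empty, $u$ would be
harmonic near all the points of $\mathcal C$ but at most one, contrary to
\eqref{eq:heavy}.

Let $\theta\in\,]0,\pi]$ be the least positive argument of an element of
$\Omega$. By Galois conjugation, $\theta=2\pi/q$, where $q$ is the largest order
of an element of $\Omega$. Put $\xi=e^{\mathrm i\theta}$ and
$v(x)=\log|1+\xi x|$. On the positive axis, the elements of $\Omega$ other than
$\xi$ and $\bar\xi$ give values smaller than $v$. Any two of $h_\alpha$,
$h_\beta$ and $v$ agree on at most countably many points, which carry no mass.

Where $h_\alpha$ or $h_\beta$ is strictly largest, $u$ is locally harmonic. So
the mass of $\mathcal C$ is carried by the open set $V\subseteq\mathcal C$ where
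$v$ is strictly largest. If $q=2$, then $u$ is harmonic near $V$ too. Hence
$q\ge3$. Near $V$,
\[
u(z)=\max\{\log|1+\xi z|,\ \log|1+\bar\xi z|\}.
\]
The density of $\nu$ on $V$ is $\frac1{2\pi}$ times the jump of the normal
derivative of $u$. By the Cauchy--Riemann equations, this density is
$\frac1\pi\frac d{dx}\arg(1+\xi x)$. Write $\arg(1+\xi x)=\theta y(x)$, so that
$y$ is an increasing bijection from $]0,\infty[$ to $]0,1[$. Then
\begin{equation}\label{eq:length}
\nu(\mathcal C)=\frac2q\,\mathrm{length}\big(y(V)\big).
\end{equation}

The law of sines in the triangle with vertices $0$, $1$, $1+\xi x$ gives, with
$y=y(x)$,
\[
x=\frac{\sin y\theta}{\sin(1-y)\theta},\qquad
|1+\xi x|=\frac{\sin\theta}{\sin(1-y)\theta}.
\]
The sine is strictly concave on $[0,\pi]$. So for all $x>0$,
\begin{equation}\label{eq:sines}
h_y(x)-v(x)=y\log\frac{\sin y\theta}{y\sin\theta}
+(1-y)\log\frac{\sin(1-y)\theta}{(1-y)\sin\theta}>0 .
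\end{equation}
Let $x\in V$. If $a$ exists, then $h_y(x)>v(x)>h_\alpha(x)$. Since $x>x_\alpha$,
the function $t\mapsto h_t(x)$ increases on $[0,\alpha]$, so $y>\alpha$. This
also holds when $a$ does not exist, as then $\alpha=0$. In the same way
$y<\beta$. Thus $y(V)\subseteq\,]\alpha,\beta[$. Comparing \eqref{eq:heavy} with
\eqref{eq:length}, we find that $q=3$ and that $y(V)$ is dense in
$]\alpha,\beta[$.

\emph{Step 4: there is no defect.} Suppose that $a$ exists, and take points
$x\in V$ with $y(x)\to\alpha$. If $\alpha>0$, their limit satisfies
$y(x)=\alpha$ and $v(x)\ge h_\alpha(x)$, contrary to \eqref{eq:sines}. If
$\alpha=0$, they tend to $0$. But for $0<x<1$,
\[
v(x)=\tfrac12\log(1-x+x^2)<0=h_0(x),
\]
contrary to $x\in V$. So $a$ does not exist. By reversing the coefficients,
neither does $b$. Hence $c_i=\tilde c_i$ on $[0,N]$. Finally $q=3$ and
$1\notin\Omega$, so $\omega\in\Omega\subseteq\{\omega,\bar\omega,-1\}$.
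\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:count}]
Suppose that no $\eta_0$ exists. Then for infinitely many $k$ there are sets
$I_k$, not $3$-periodic, with $|\Delta_{I_k}|\ge(\frac13-o(1))k$. Between two
local maxima lies a local minimum. So $P$ has at least $2|\Delta_{I_k}|-1$
distinct positive zeros, and Lemma \ref{lem:zeros} applies.

Summing the $c_i$, we get $f=f_3+f_2$ on $\{0,\dots,k\}$ along a subsequence,
where $f_3$ is real and nonconstant with period $3$, and $f_2$ is real with
period $2$. By the Chinese remainder theorem, every sum of a value of $f_3$ and
a value of $f_2$ is a value of $f$. If $f_2$ were nonconstant, $f$ would take at
least three values. So $f$ has period $3$, a contradiction.
\end{proof}

\section{Discussion}

In Theorem \ref{thm:example}, the density $\delta_1$ beats $\delta_2$ both in
entropy and in the probability of satisfying a constraint. The example
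therefore defeats every selection rule that is strictly increasing in these two
quantities. What spoils the second moment at $\delta_1$ is a set of tuples whose
share of $g(\delta_1)$ tends to $0$.

The results are consistent with the experiments reported in \cite{BD}. By
\eqref{eq:explicit}, a maximizer $\delta^*$ of $\hat r_\delta$ loses at most a
factor $2\log2/g(\delta^*)$, so a large loss requires a constraint that is
rarely satisfied. Also, $\Lambda_k$ is only about $1.8$ at $k=10^6$. Our
construction is asymptotic, and we have not determined the least arity of a
counterexample.

The proof of Theorem \ref{thm:threshold} shows that the method is far from
monotone: removing tuples from a relation can raise the bound by a factor of
order $k/\log k$. In applications one should therefore optimize over the subsets
of $I_k$ as well as over the densities.

We leave open the best constant in Theorem \ref{thm:threshold}. The compactness
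argument for Theorem \ref{thm:count} gives neither $\eta_0$ nor the least valid
$k$, and we do not know whether $|\Delta_{I_k}|\le\lfloor(k+1)/3\rfloor$ holds
for every $k\ge3$.

\appendix

\section{Proof of Fact \ref{fact:J}}\label{app:J}

Let $D(p\|\delta)$ be the relative entropy of two Bernoulli laws. The refined
Pinsker inequality of \cite{OW} states that
\[
D(p\|\delta)\ge\varphi\,(p-\delta)^2,\qquad
\varphi=\frac1{1-2\delta}\log\frac{1-\delta}{\delta},
\]
with $\varphi=2$ at $\delta=\frac12$. Hence
\[
J(\rho)=\delta D\big(\delta+\rho(1-\delta)\,\|\,\delta\big)
+(1-\delta)D\big(\delta-\rho\delta\,\|\,\delta\big)
\ge\varphi\,\delta(1-\delta)\rho^2 .
\]
Expanding in powers of $t=1-2\delta$ gives
\[
2\varphi\,\delta(1-\delta)-\frac{H(\delta)}{\log2}=\sum_{j\ge1}a_jt^{2j},\qquad
a_j=\frac1{2j-1}\Big(\frac1{2j\log2}-\frac2{2j+1}\Big).
\]
We have $a_1>0$ and $a_j<0$ for $j\ge2$. Letting $t\to1$ shows that
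$\sum a_j=0$. So the series is at least $t^2\sum a_j=0$. \qed

\section{Proof of Fact \ref{fact:local}}\label{app:local}

Let $S$ be a sum of independent Bernoulli variables, with variance $\tau^2$. The
local limit theorem for such sums (see \cite{Pit}) states that
$\tau\P(S=j)$ differs by at most $C/\tau$ from the standard normal density at
$(j-\E S)/\tau$. We deduce that, for large $\tau$,
\begin{equation}\label{eq:llt}
\P(S=j)\asymp\tau^{-1}e^{-d^2/(2\tau^2)}\qquad
\text{if }d=j-\E S,\quad|d|\le\tau^{4/3}.
\end{equation}
Let $\psi(t)=\log\E\,e^{t(S-\E S)}$. Under the law $\P_t$ tilted by $e^{tS}$, the
variable $S$ is again a Bernoulli sum. So $|\psi'''|\le\psi''$, and
$\psi''(t)=\tau^2e^{O(|t|)}$. The root of $\psi'(t)=d$ is therefore
$t=(1+O(\tau^{-2/3}))d/\tau^2$, and $\psi(t)-td=-d^2/(2\tau^2)+O(1)$. Under $\P_t$
the mean of $S$ is $j$, so $\P_t(S=j)\asymp1/\tau$. The identity
$\P(S=j)=e^{\psi(t)-td}\P_t(S=j)$ gives \eqref{eq:llt}.

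Applied to $Y$, \eqref{eq:llt} gives the estimate of $b_i$. Given $Y=i$, the
variable $Y'$ is a sum of $i$ Bernoulli variables of mean
$\delta+\rho(1-\delta)$ and $k-i$ of mean $(1-\rho)\delta$, all independent. Its
mean is $k\delta+\rho\sigma z_i$ and its variance is
\[
(1-\rho^2)\sigma^2+\rho(1-\rho)(1-2\delta)\sigma z_i .
\]
For $\rho\le\frac12$ and $|z_i|,|z_j|\le\sigma^{1/4}$, the second term changes the
exponent in \eqref{eq:llt} by $O(\sigma^{-1/4})$. So
\[
\P(Y'=j\mid Y=i)\asymp\sigma^{-1}
\exp\Big(-\frac{(z_j-\rho z_i)^2}{2(1-\rho^2)}\Big).
\]
Comparing with $b_j\asymp\sigma^{-1}e^{-z_j^2/2}$ gives the joint estimate. For
fixed $\rho<1$ and $|z_i|\le1$, the conditional variance is of order $\sigma^2$.
The local limit theorem then gives the last assertion. \qed

\section{The periodicity lemma}\label{app:szego}

The following is Szeg\H{o}'s argument \cite{Sz}, adapted to binomial weights.

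\begin{lemma}\label{lem:szego}
Let $P_N(z)=\sum_ic_i\binom Niz^i$ with $c_i\in\{-1,0,1\}$, and fix $0<\tau<1$
and $\kappa>0$. Suppose that $|P_N(z)|\le e^{-\kappa N}(1+|z|)^N$ on a fixed disc
centered at $\tau/(1-\tau)$. Then there are $\eta>0$ and $T$, independent of $N$,
such that for large $N$ the sequence $(c_i)$ has a period at most $T$ on the
range $|i/N-\tau|\le\eta$.
\end{lemma}

\begin{proof}
Choose a small $\eta>0$ and an arc $\mathcal A$ of the unit circle around $1$
with the following property: if $|i/N-\tau|\le2\eta$, $x=i/(N-i)$ and
$\zeta\in\mathcal A$, then $x\zeta$ lies in the disc. For such an $i$, put
\[
w_j=\frac{\binom N{i+j}x^j}{\binom Ni},\qquad
\Phi(\zeta)=\sum_jc_{i+j}w_j\zeta^j=\frac{P_N(x\zeta)}{\binom Ni(x\zeta)^i}.
\]
The term $\binom Nix^i$ is the largest one in the expansion of $(1+x)^N$. So
$0\le w_j\le1$, and $|\Phi|\le(N+1)e^{-\kappa N}$ on $\mathcal A$. For fixed $j$,
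$w_j\to1$ uniformly in $i$.

Let $\chi$ be a smooth function on the circle, supported in $\mathcal A$ and
equal to $1$ on an open subarc. By Runge's theorem, $1/\zeta$ is a uniform limit
of polynomials on the rest of the circle. So there is a polynomial $R$ with
$R(0)=1$ and $|R|\le\frac12$ on the support of $1-\chi$. As $m\to\infty$,
$(1-\chi)R^m$ tends to $0$ together with its first two derivatives. Fix $m$ so
that the absolute values of its Fourier coefficients sum to at most $\frac14$.
Write $R^m=\sum_{j=0}^Dp_j\zeta^j$, where $p_0=1$.

Take the scalar product of $\Phi$ with $R^m=\chi R^m+(1-\chi)R^m$ on the circle.
The first part contributes $o(1)$. The second contributes at most $\frac14$ in
modulus, because the coefficients of $\Phi$ are bounded by $1$. Hence, for large
$N$,
\[
\Big|c_i+\sum_{j=1}^D\bar p_jc_{i+j}\Big|<\frac12
\qquad\text{whenever }|i/N-\tau|\le2\eta .
\]
On this range the integer $c_i$ is thus a fixed function of
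$(c_{i+1},\dots,c_{i+D})$. There are at most $3^D$ such blocks. Read from right
to left, the sequence becomes periodic after at most $3^D$ steps, with period at
most $T=3^D$. For large $N$, the periodic part covers the range
$|i/N-\tau|\le\eta$.
\end{proof}

\end{document}
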